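# Clipping as a Trust Region: A Short Proof of the Runtime Bound for Sophia

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sophia optimizer divides the gradient by the curvature and clips the result entry by entry. Liu et al. (2023) proved that, on convex losses with locally stable Hessians, its deterministic version has a runtime independent of the condition number. Their proof takes eleven lemmas and relies on an auxiliary differential equation. We prove the same theorem, with the same assumptions and hyperparameters and with explicit constants, from Taylor's formula and convexity. The clipped step minimizes a quadratic upper bound on the loss over a cube, so it earns a quarter of the best decrease available in a small ball. Comparing it with one point on the segment to the minimizer then gives the theorem. The same comparison lowers the dimension factor in the burn-in time from $d$ to $\sqrt d$ when the initial loss is large.

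## 1 Introduction

Curvature can vary greatly across the parameters of a model, and an optimizer that ignores this is slowed down by the sharpest direction. Sophia (Liu et al., 2023) was designed for this situation in language model pre-training. Its main theoretical guarantee, Theorem 4.3 of that paper, is a runtime bound for convex losses that involves neither the largest curvature nor the condition number.

The proof of this guarantee is long. It bounds the progress of a step by a sum over eigendirections, and must then show that the loss is nearly optimal whenever this sum is small. For that it separates clipped from unclipped directions, minimizes the loss over the unclipped subspace along a Newton flow, and controls the drift of the remaining gradient coordinates. Further lemmas establish the existence of the flow, relate loss, gradient and distance, and show that clipping eventually stops. We know of no other proof of the theorem.

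This paper gives a proof that needs none of these steps. It rests on one inequality: with clipping threshold $\rho$,

$$L(\theta_t)-L(\theta_{t+1})\ \ge\ \tfrac14\big(L(\theta_t)-L(y)\big)\qquad\text{whenever }\|y-\theta_t\|_2\le 2\rho. \tag{1}$$

If the minimizer is within distance $2\rho$, we take it as $y$, and the excess loss shrinks by a fixed factor. Otherwise we move a distance $2\rho$ toward it, and the loss falls by a fixed amount. At no point do we need to know which coordinates are clipped.

Inequalities like (1) come from the analysis of trust-region Newton methods by Cohen et al. (2017) and Karimireddy et al. (2018). Our contribution is to recognize Sophia's update as such a method and to derive the additive bound of Liu et al. from this view. The whole proof is in Appendix B and invokes no result from any of these papers.

## 2 Method

Section 2.1 explains the idea in one dimension, and Section 2.2 states the update that we analyze.

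### 2.1 Motivations

**Clipping solves a constrained problem.** Write $\operatorname{clip}(z,\rho)=\max\{\min\{z,\rho\},-\rho\}$. On an interval, a convex parabola is smallest at the point nearest its vertex. Hence, for $\gamma\in\mathbb R$ and $\sigma>0$,

$$\operatorname*{arg\,min}_{|z|\le\rho/2}\ (\gamma z+\sigma z^2)=-\tfrac12\operatorname{clip}(\gamma/\sigma,\rho). \tag{2}$$

The right side is the Sophia step for slope $\gamma$, curvature $\sigma$ and learning rate $1/2$.

**One parabola bounds the loss from both sides.** Let $Q(z)=\gamma z+\sigma z^2$. As long as the curvature stays between $\sigma/2$ and $2\sigma$, a move by $z$ changes the loss by at most $Q(z)$ and at least $\gamma z+\frac14\sigma z^2=4Q(z/4)$. Minimizing $Q$ therefore competes, up to a factor of $4$, with every nearby move.

### 2.2 The deterministic Sophia update

Let $\nabla^2L(\theta_t)=V_t^\top\Sigma_tV_t$, with $V_t$ orthogonal and $\Sigma_t$ diagonal. Any such decomposition may be used at each step. The update studied by Liu et al. is

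$$\theta_{t+1}=\theta_t-\eta\,V_t^\top\operatorname{clip}\big(V_t(\nabla^2L(\theta_t))^{-1}\nabla L(\theta_t),\rho\big), \tag{3}$$

where clip acts on each entry. For $\eta=1/2$, this is (2) applied in every eigendirection.

## 3 Theoretical Analysis

We keep the two assumptions of Liu et al.

**Assumption 3.1.** The loss $L:\mathbb R^d\to\mathbb R$ is strictly convex, of class $C^2$, and has a minimizer $\theta^*$. We set $\mu=\lambda_{\min}(\nabla^2L(\theta^*))$.

**Assumption 3.2.** For some $R>0$, all $\theta,\theta'$ with $\|\theta-\theta'\|_2\le R$ satisfy $\|\nabla^2L(\theta')^{-1}\nabla^2L(\theta)\|_2\le2$.

Assumption 3.2, like the update itself, presupposes that the Hessians are invertible. By convexity they are then positive definite, and in particular $\mu>0$.

Let $\Delta_t=L(\theta_t)-\min L$ be the excess loss, and let $T(\epsilon)$ be the first $t$ with $\Delta_t\le\epsilon$. If $\epsilon\ge\Delta_0$, then $T(\epsilon)=0$.

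**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, and run (3) from any $\theta_0$ with $\eta=1/2$ and $\rho=\frac{R}{2\sqrt d}$. Then, for every $t\ge0$,*

$$\Delta_t\le\Delta_0\exp\Big(\frac{4d\Delta_0}{\mu R^2}-\frac t4\Big). \tag{4}$$

*Consequently, for every $0<\epsilon<\Delta_0$,*

$$T(\epsilon)\le 144\,d\cdot\frac{L(\theta_0)-\min L}{\mu R^2}+4\ln\frac{\mu R^2}{32d\epsilon}. \tag{5}$$

The bound (5) is Theorem 4.3 of Liu et al., with an explicit constant on each term. It remains valid when the logarithm is negative. The first term pays for the steps taken far from $\theta^*$, and the second for the geometric decay near $\theta^*$. The largest curvature does not appear because the upper and lower bounds on the loss use the same quadratic form. Appendix B.1 shows that the factor $d$ in the first term can be replaced by $\sqrt d$ when $\Delta_0\ge\mu R^2$.

## 4 Related work

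**Analysis of Sophia.** The algorithm, the assumptions and the runtime bound are due to Liu et al. (2023). So is the picture of a burn-in followed by geometric decay. Their proof also uses the Taylor upper bound and the quadratic growth of $L$ around $\theta^*$. We keep these two ingredients and replace the rest by (1).

**Newton Methods with Stable Hessians.** The closest work in technique is the box-constrained Newton method of Cohen et al. (2017) and the trust-region analysis of Karimireddy et al. (2018, Section 4). We take three ideas from this line of work: the two-sided quadratic bound, the rescaling that turns one side into the other, and the comparison with a point on the segment to the minimizer.

Their theorems are stated for a fixed norm, and their runtimes multiply $\ln(1/\epsilon)$ by the size of the initial sublevel set relative to the trust region. Sophia's cube rotates from step to step, and in (5) the coefficient of $\ln(1/\epsilon)$ is an absolute constant. We handle the rotation by comparing only with points of a Euclidean ball. We obtain the additive form by applying the quadratic lower bound at both ends of the segment.

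**Ball Oracles and Trust Regions.** Conn et al. (2000) is the standard reference on trust regions, and Kohler et al. (2019) interpret adaptive gradient methods in these terms. Exact minimization of the loss over a ball is studied by Carmon et al. (2020), Gruntkowska et al. (2025) and Richtárik and Li (2026). Theorem 3.1 of the last paper, following Carmon et al., states the segment comparison in terms of the current distance to the minimizer, which is the form we use. Inequality (1) says that one Sophia step achieves a quarter of the decrease of such an exact step.

## 5 Conclusion

Entry-wise clipping of the Newton step in the Hessian eigenbasis solves a trust-region problem exactly. Given this fact, the runtime bound for deterministic Sophia follows from a Taylor estimate and convexity along one segment.

## A Limitations

**Scope.** Like the original theorem, ours concerns convex losses, exact gradients and the full Hessian. It does not cover the stochastic, diagonal version of Sophia used in pre-training.

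**Constants.** We have not tried to optimize the numerical constants.

## B Theoretical Analyses: Details of Section 3

Lemma B.1 traps the loss between two quadratics, Lemma B.2 deduces (1), and Theorem 3.3 follows by choosing $y$. Throughout we work under the hypotheses of Theorem 3.3, so $2\rho=R/\sqrt d\le R$. Define

$$Q_\theta(s)=\langle\nabla L(\theta),s\rangle+s^\top\nabla^2L(\theta)\,s .$$

**Lemma B.1.** *For all $\theta\in\mathbb R^d$ and $\|s\|_2\le R$,*

$$4Q_\theta(s/4)\ \le\ L(\theta+s)-L(\theta)\ \le\ Q_\theta(s).$$

*In particular, $L(\theta^*+s)-L(\theta^*)\ge\frac\mu4\|s\|_2^2$.*

*Proof of Lemma B.1.* Let $H=\nabla^2L(\theta)$. By Taylor's formula,

$$L(\theta+s)-L(\theta)=\langle\nabla L(\theta),s\rangle+\tfrac12s^\top H's,$$

where $H'$ is the Hessian at some point between $\theta$ and $\theta+s$. The symmetric matrix $H^{-1/2}H'H^{-1/2}$ is similar to $H^{-1}H'$, so its eigenvalues are at most $2$ by Assumption 3.2. Thus $H'\preceq2H$, and exchanging the roles gives $H\preceq2H'$. The remainder $\frac12s^\top H's$ therefore lies between $\frac14s^\top Hs$ and $s^\top Hs$, which is the two-sided bound. The last claim is the lower bound at $\theta^*$, where the gradient vanishes. ∎

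**Lemma B.2 (Comparison Lemma).** *If $\|y-\theta_t\|_2\le2\rho$, then $4(\Delta_t-\Delta_{t+1})\ge L(\theta_t)-L(y)$.*

*Proof of Lemma B.2.* Write $Q=Q_{\theta_t}$, $\gamma=V_t\nabla L(\theta_t)$ and $\Sigma_t=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. In the coordinates $z=V_ts$ we have $Q(s)=\sum_i(\gamma_iz_i+\sigma_iz_i^2)$, and the step $s_t=\theta_{t+1}-\theta_t$ has coordinates $-\frac12\operatorname{clip}(\gamma_i/\sigma_i,\rho)$. By (2), $s_t$ minimizes $Q$ over the cube $\{s:\|V_ts\|_\infty\le\rho/2\}$.

Every point of this cube has length at most $\sqrt d\rho/2\le R$. The cube contains $(y-\theta_t)/4$, whose length is at most $\rho/2$. The two sides of Lemma B.1 now give

$$L(\theta_{t+1})-L(\theta_t)\ \le\ Q(s_t)\ \le\ Q\Big(\frac{y-\theta_t}{4}\Big)\ \le\ \frac{L(y)-L(\theta_t)}4 .\qquad ∎$$

*Proof of Theorem 3.3.* Fix $t$ and let $r=\|\theta_t-\theta^*\|_2$.

If $r\le2\rho$, Lemma B.2 with $y=\theta^*$ gives $\Delta_{t+1}\le\frac34\Delta_t\le e^{-1/4}\Delta_t$.

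If $r>2\rho$, set $\lambda=2\rho/r\in(0,1)$ and $w=\lambda(\theta_t-\theta^*)$, so that $\|w\|_2=2\rho$. Then

$$4(\Delta_t-\Delta_{t+1})\ \ge\ L(\theta_t)-L(\theta_t-w)\ \ge\ \lambda\Delta_t\ \ge\ L(\theta^*+w)-L(\theta^*)\ \ge\ \tfrac\mu4\|w\|_2^2=\mu\rho^2. \tag{6}$$

The first inequality is Lemma B.2 and the last is Lemma B.1. The middle two are convexity, applied at $\theta_t-w=(1-\lambda)\theta_t+\lambda\theta^*$ and at $\theta^*+w=\lambda\theta_t+(1-\lambda)\theta^*$.

Now consider the product $\Phi_t=\Delta_t\cdot e^{\Delta_t/(\mu\rho^2)}$. Neither factor ever increases. In the first case the first factor is multiplied by at most $e^{-1/4}$, and in the second case the second factor is. Hence $\Delta_t\le\Phi_t\le e^{-t/4}\Phi_0$. Since $\mu\rho^2=\mu R^2/(4d)$, this is (4).

It remains to rewrite (4) as (5). For $0<\epsilon<\Delta_0$, the time $T=T(\epsilon)$ is finite by (4), and $\Delta_{T-1}>\epsilon$. So (4) at step $T-1$ gives

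$$T-1\ <\ \frac{16d\Delta_0}{\mu R^2}+4\ln\frac{\Delta_0}{\epsilon}\ =\ \frac{16d\Delta_0}{\mu R^2}+4\ln\frac{32d\Delta_0}{\mu R^2}+4\ln\frac{\mu R^2}{32d\epsilon}.$$

Applying $\ln x\le x-1$ to the middle term on the right yields (5). ∎

### B.1 A sharper dependence on the dimension

The following by-product of (6) is not needed for Theorem 3.3.

**Theorem B.3.** *Under the hypotheses of Theorem 3.3, let $K=\Delta_0/(\mu R^2)$. For every $0<\epsilon<\Delta_0$,*

$$T(\epsilon)\le1+16\sqrt d\,\big(K+\sqrt K\big)+4\ln(\Delta_0/\epsilon).$$

*Proof of Theorem B.3.* We have shown that $\Delta_t$ is nonincreasing, and it still exceeds $\epsilon$ after the first $T(\epsilon)-1$ steps. We sort these steps by $r=\|\theta_t-\theta^*\|_2$. When $r>2\rho$, the first two inequalities of (6) give $\Delta_t-\Delta_{t+1}\ge\rho\Delta_t/(2r)$.

1. If $r\le2\rho$, then $\Delta_{t+1}\le e^{-1/4}\Delta_t$. There are at most $4\ln(\Delta_0/\epsilon)$ such steps.

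2. If $2\rho<r\le R$, then $\Delta_t\ge\mu r^2/4$ by Lemma B.1, and so
$$\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\ \ge\ \frac{\Delta_t-\Delta_{t+1}}{2\sqrt{\Delta_t}}\ \ge\ \frac{\rho\sqrt{\Delta_t}}{4r}\ \ge\ \frac{\rho\sqrt\mu}{8}.$$
There are at most $8\sqrt{\Delta_0}/(\rho\sqrt\mu)=16\sqrt{dK}$ such steps.

3. If $r>R$, the last two inequalities of (6), applied with $\lambda=R/r$ and hence $\|w\|_2=R$, give $R\Delta_t/r\ge\mu R^2/4$. Thus $\Delta_t-\Delta_{t+1}\ge\mu\rho R/8$. There are at most $8\Delta_0/(\mu\rho R)=16\sqrt d\,K$ such steps.

The sum of the three counts bounds $T(\epsilon)-1$. ∎
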